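# Stabilizing Partially Observed Linear Systems beyond Small Gain: A Statistical Small-Gain Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Nakahira and Qu showed that a partially observed linear system can be stabilized from a dimension-free amount of data if its stable component satisfies a small-gain condition. We determine the cost of learning a stabilizing linear time-invariant controller when that condition fails. As in their model, rollouts start at rest and the only noise is Gaussian observation noise. The stable component has arbitrary order. It is constrained by a known gain bound $r$ and a known frequency-dependent damping profile, which may vanish.

For every unstable component, the least input energy needed is given by an explicit convex program: the smallest squared violation of the small-gain inequality, weighted by inverse damping. The upper and lower bounds agree up to logarithmic factors and a constant factor in $r$. Their constants depend only on the numbers of inputs and outputs. The lower bound covers adaptive experiments and randomized controllers of any order.

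It follows that one damped frequency band, however narrow, removes the small-gain barrier. For a fixed unstable component and profile, and with bounded inputs, the sample complexity is $r^{2(1/\omega-1)+o(1)}$. Here $\omega$ is the smallest harmonic measure of the damped frequencies seen from an unstable pole.

## 1 Introduction

Consider an unknown linear time-invariant (LTI) system

$$x_{t+1}=\mathsf Ax_t+\mathsf Bu_t,\qquad y_t=\mathsf Cx_t+v_t,\qquad v_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma_v^2I), \tag{1}$$

with $d_u$ inputs, $d_y$ outputs and no eigenvalue on the unit circle. Its transfer function splits as $P=F+\Delta$. The unstable component $F$ has order $k$, while the order of the stable component $\Delta$ may be enormous.

Zhang, Nakahira and Qu [2025] estimate $F$ from late Markov parameters and treat $\Delta$ as model error. This works if some controller $K$ that stabilizes $F$ satisfies

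$$\|K(I-FK)^{-1}\|_\infty\,\|\Delta\|_\infty<1. \tag{2}$$

They regard (2) as the limit of their approach, and propose learning part of $\Delta$ as a way past it. The difficulty is that $\Delta$ may contain any number of resonances, each too lightly damped to be seen in a given experiment. This raises the following question:

*When small gain fails, which part of the stable component must be learned, and what does it cost?*

**Contribution.** We answer this question for stable components described by a gain bound $r$ and a damping profile $\eta(\theta)\ge0$, both known to the learner. The cost of an experiment is its total input energy. In the setting of Section 2, we prove the following.

1. The cost is $\sigma_v^2$ times
$$\inf_{K}\int_{-\pi}^{\pi}\frac{\big(\text{local peak of }\|K(I-FK)^{-1}\|-1/r\big)_+^2}{\eta(\theta)}\,d\theta ,$$
up to logarithms and a constant factor in $r$ (Theorem 5.1). The bounds are non-asymptotic and uniform in $F$ and $\eta$. The lower bound holds even if $F$ is known.
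2. For diagonalizable unstable dynamics, the program reduces to one scalar inequality per unstable pole, up to constants that depend on $F$ (Theorem 5.2).
3. If $\eta$ is not identically zero, stabilization is possible at every gain, with no dependence on the state dimension and no stable spectral gap. We find the exact exponent of the sample complexity in $r$ (Corollary 5.3).

The lower bound is the main technical step. The converse of the small gain theorem produces a destabilizing perturbation *after* the controller is fixed. A learner only has to succeed with good probability on a plant fixed in advance, and it may experiment adaptively. We show that any such learner implies the existence of one deterministic controller that satisfies a frequency-weighted small-gain inequality. The weight is set by the information in the learner's inputs.

**Related Work.**

*Learn-to-stabilize.* Chen and Hazan [2021] prove a start-up cost that is exponential in the state dimension. Hu et al. [2022] and Zhang, Nakahira and Qu [2024] exploit a small unstable subspace when the state is observed. Under partial observation, the closest work is Zhang, Nakahira and Qu [2025], whose decomposition and use of late Markov parameters we adopt. A. Zhang et al. [2026] give a policy-gradient method for output feedback.

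*Hardness results.* Tsiamis et al. [2022] and Zeng et al. [2023] construct particular pairs of systems that are hard for static state feedback. Zeng et al. [2026] show that dynamic feedback co-stabilizes the second pair, and ask how controller memory affects sample complexity. Our lower bound concerns partial observation, and it applies to every $F$ and every controller order.

*Identification for robust control.* A constant profile gives the model class of Helmicki et al. [1991]. Tu et al. [2017] obtain finite-sample bounds for $H_\infty$ identification of stable systems. The idea of spending energy where the controller needs accuracy comes from least costly identification [Bombois et al., 2006; Rojas et al., 2008; Hjalmarsson, 2009]. That literature works with asymptotic covariances in finite-order models. We know of no earlier matching bounds for stabilization that account for both a gain bound and nonuniform damping.

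*Prediction without a spectral gap.* Spectral filtering uses the location of the stable spectrum to obtain dimension-free prediction [Hazan et al., 2017; Ran-Milo et al., 2026]. Corollary 5.4 gives a counterpart for stabilization.

*Borrowed techniques.* The Poisson-integral trade-off behind Theorem 5.2 is classical [Freudenberg and Looze, 1985]. Our integration by parts is an $L^1$ variant of the van Trees argument [Gill and Levit, 1995]. The filter bank is a rational version of the interpolating functions of Jones [1983]. Dualizing a weak-type inequality follows Davie and Øksendal [1982].

## 2 Problem Statement

**Notations.** Matrix norms are spectral norms. We write $Q(\theta)$ for $Q(e^{i\theta})$, and $\|Q\|_\infty=\sup_\theta\|Q(\theta)\|$. A transfer function is *stable* if it is proper and real-rational with all poles in the open unit disk. The positive constants $c,C$ depend only on $d_u,d_y$ and may change from line to line. Subscripts indicate further dependence.

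**The plant.** The unstable component $F$ is strictly proper, has McMillan degree $k\ge1$, and has all its poles in $|z|>1$. We write $F\in\mathcal F(k,g)$ if they lie in $|z|>1+g$, where $g>0$.

**Definition 2.1.** A *damping profile* is an even, $2\pi$-periodic, $1$-Lipschitz function $\eta:\mathbb R\to[0,1]$. The class $\mathcal D(\eta,r)$ consists of all strictly proper stable $\Delta$, of any order, such that

$$\|\Delta(z)\|\le r\quad\text{on}\quad\Omega_\eta=\{e^{-s+i\theta}: s<\eta(\theta)\}.$$

Thus a mode of frequency $\theta$ decays at rate at least $\eta(\theta)$. The choice $\eta\equiv0$ gives the ordinary $H_\infty$ ball, and a positive constant gives a uniform spectral gap. A bound on $\Delta$ itself is needed here, because systems with all poles at the origin approximate every stable system.

**Learn-to-stabilize.** The learner runs rollouts of (1) from $x_0=0$. It chooses inputs, resets and its stopping time from past observations and private randomness. After an almost surely finite number of samples, it returns a proper real-rational controller $u=Ky$ of any order. It *succeeds* if $K$ internally stabilizes $P$. Its *energy* is $\sum_t\|u_t\|^2$, summed over all rollouts.

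**Goal.** We seek the least energy that gives success on $F+\Delta$ for every $\Delta\in\mathcal D(\eta,r)$. If $\|u_t\|\le\sigma_u$, then $N$ samples carry energy at most $N\sigma_u^2$. Lower bounds on energy therefore also bound the sample complexity.

### 2.1 Background on stabilizing controllers

A controller $K$ stabilizes $P$ if and only if $Q=K(I-PK)^{-1}$, $PQ$, $QP$ and $P+PQP$ are all stable [Zhou et al., 1996, Chapter 5]. These conditions on $Q$ do not change when a stable term is added to $P$. This gives the first fact below.

**Fact 2.2.** For any strictly proper stable $\Delta$, the map $K\mapsto K(I-PK)^{-1}$ is a bijection from the stabilizers of $P=F+\Delta$ onto the nonempty affine set
$$\mathcal Q(F)=\{Q:\ Q,\ FQ,\ QF,\ F+FQF\text{ are stable}\}.$$
Its inverse is $Q\mapsto Q(I+PQ)^{-1}$.

**Fact 2.3** [Doyle and Stein, 1981; Glover, 1986]. Let $P,P'$ be strictly proper, with no poles on the unit circle and the same number of unstable poles. Suppose that $K$ stabilizes $P$, and let $Q=K(I-PK)^{-1}$. If $\|P'(\theta)-P(\theta)\|\,\|Q(\theta)\|<1$ for all $\theta$, then $K$ stabilizes $P'$.

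Let $\Theta(z)=\prod_\lambda (z-\lambda)/(1-\bar\lambda z)$, where $\lambda$ runs with multiplicity over the roots of the least common denominator of $F$. Then $\Theta$ and $\Theta F$ are stable, $|\Theta|=1$ on the unit circle, and $(\Theta F)(\lambda)\ne0$ at each pole $\lambda$ of $F$.

## 3 Algorithm Idea

### 3.1 The unstable component is almost free

An arbitrarily small impulse eventually produces an unstable response that dominates both $\Delta$ and the noise. Estimating $F$ therefore takes time but almost no energy. The energy is spent on $\Delta$.

### 3.2 Frequency cells

A *cell* is a maximal closed dyadic subinterval $J$ of $[0,\pi]$ with $4|J|\le\min_J\eta$. The cells have disjoint interiors and cover $\{\eta>0\}\cap[0,\pi]$. The parent of a cell violates the defining inequality, so

$$4|J|\le\eta\le10|J|\quad\text{on }J. \tag{3}$$

The function $\Delta$ is analytic on a neighborhood of each cell, at the scale of that cell. A few sine tests therefore determine it there. Up to logarithms, accuracy $1/q$ on a cell costs energy $\sigma_v^2q^2$, whatever the width of the cell.

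### 3.3 Pricing a violation of small gain

A design $Q\in\mathcal Q(F)$ tolerates an error of about $1/\|Q(\theta)\|$ at frequency $\theta$. Where $\|Q\|$ is well below $1/r$, the prior bound suffices. Elsewhere we pay about $\sigma_v^2\|Q\|^2$ per cell, and there are about $1/\eta$ cells per unit of frequency. This suggests the definitions

$$Q^\sharp(\theta)=\max_{|\phi-\theta|\le\eta(\theta)/2}\|Q(\phi)\|,\qquad 
\mathcal J_r(Q)=\int_{-\pi}^{\pi}\frac{(Q^\sharp(\theta)-1/r)_+^2}{\eta(\theta)}\,d\theta,$$

$$\mathcal V(F,\eta,r)=\inf_{Q\in\mathcal Q(F)}\mathcal J_r(Q).$$

Here $0/0=0$, and $x/0=\infty$ for $x>0$. The program minimizes a convex functional over an affine set.

If $\mathcal J_r(Q)<\infty$, then $\|Q(\theta_0)\|\le1/r$ at every zero $\theta_0$ of $\eta$, because $1/|\theta-\theta_0|$ is not integrable. Together with (3), this gives

$$\sum_J\Big(\max_J\|Q\|-\frac1r\Big)_+^2\le10\,\mathcal J_r(Q),\qquad \|Q\|_\infty\le\frac1r+\sqrt{10\,\mathcal J_r(Q)}. \tag{4}$$

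## 4 Algorithm

The algorithm is given $\eta,r,k,g,\sigma_v$, a budget $V>0$, a failure probability $\delta\in(0,1)$ and an amplitude limit $\sigma_u>0$. It also takes a floor $\eta_0\in[0,1]$, which is $0$ unless stated otherwise. The floor serves only to limit the duration of the experiment.

> **Algorithm 1: learning where small gain is violated**
>
> 1. Estimate $\hat F\in\mathcal F(k,g)$ to accuracy $\|F-\hat F\|_\infty\le\varepsilon:=\frac18\big(\frac1{16r}+\sqrt{10V}\big)^{-1}$.
> 2. Choose $\hat Q\in\mathcal Q(\hat F)$ with $\mathcal J_{8r}(\hat Q)<4V$, and with $\|\hat Q\|\le\frac1{8r}$ on $\{\eta<\eta_0\}$.
> 3. Put $q_J=\max_J\|\hat Q\|$. Call a cell *active* if $q_J>\frac1{4r}$.
> 4. In each active cell, put $\ell_J=\lceil\log_2(20rq_J)\rceil$. Estimate $\Delta$ at the $2\ell_J$ Chebyshev nodes of $J$, with error below $\frac1{12q_J}$.
> 5. Choose $\hat\Delta\in\mathcal D(\eta,r)$ at distance below $\frac1{12q_J}$ from each of these estimates.
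> 6. Return $K=\hat Q\big(I+(\hat F+\hat\Delta)\hat Q\big)^{-1}$.

If some choice is impossible, the algorithm stops and returns $K=0$. Taking $\hat F$ and $\hat\Delta$ from fixed countable dense sets makes all choices measurable.

**Step 1: Estimating the unstable component.** In separate rollouts, apply an impulse of height $A_0=\min(\sigma_u,\sigma_v\sqrt V)$ to each input. Divide the outputs at times $m,\dots,m+2k-1$ by $A_0$. The resulting matrices differ from the Markov parameters $f_t$ of $F$ by noise and by the Markov parameters of $\Delta$. The latter have norm at most $r$.

Choose $B_0>r$ so that all $2k$ noise matrices have norm below $B_0-r$ with probability $1-\delta/4$. Let $\hat F$ be any member of $\mathcal F(k,g)$ whose Markov parameters lie at distance below $B_0$ from the data. Lemma 6.1 specifies the lift $m$.

**Step 2: Sine tests.** For a node $\theta\in J$ and an input channel, run two rollouts of length $2T$, with inputs $A\cos\theta t$ and $A\sin\theta t$. Let $y_t$ be the first output plus $i$ times the second. Form

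$$\frac1A\sum_{t=0}^{2T-1}w_te^{-i\theta t}y_t,\qquad\text{where}\qquad \sum_t w_tx^t=\Big(\frac{1+x}2\Big)^T\,\frac1T\sum_{j=0}^{T-1}x^j. \tag{5}$$

The binomial factor is Euler summation. The test receives energy

$$2TA^2=C_0\,\sigma_v^2q_J^2\log\frac{2+r^2V}{\delta}, \tag{6}$$

where $C_0$ is a large constant depending on $d_u,d_y$. Take the least $T$ for which $A\le\sigma_u$ and the bias in Lemma 6.2 is below $1/(36q_J)$.

To remove the contribution of $F$ to (5), repeat Step 1 once with a larger lift. Choose the lift so that the new estimate satisfies $\sum_{t=1}^{2T}\|f_t-\hat f'_t\|<1/(36q_J)$ for every test. Subtract the response of this estimate.

**Step 3: Designing the controller.** Line 5 is a convex feasibility problem. By Fact 2.2, the controller in line 6 stabilizes $\hat F+\hat\Delta$ and realizes the design $\hat Q$.

## 5 Main Results

**Theorem 5.1 (statistical small-gain theorem).** There are constants $c,C>0$, depending only on $d_u,d_y$, such that the following hold for every unstable component $F$, every damping profile $\eta$ and every $r>0$.

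**(a)** Suppose that, for each $\Delta\in\mathcal D(\eta,r)$, a learner succeeds on $F+\Delta$ with probability at least $p>0$ and has expected energy at most $E$. Then, even if the learner knows $F$,
$$E\ \ge\ c\,p^2\sigma_v^2\;\mathcal V(F,\eta,cpr).$$

**(b)** Suppose that $F\in\mathcal F(k,g)$ and $V>\mathcal V(F,\eta,16r)$. For each $\Delta\in\mathcal D(\eta,r)$, Algorithm 1 succeeds with probability at least $1-\delta$. Its inputs satisfy $\|u_t\|\le\sigma_u$, and its energy is at most
$$C\,\sigma_v^2\,V\,\log(2+r^2V)\,\log\frac{2+r^2V}{\delta}.$$

To evaluate $\mathcal V$, let
$$d\omega_\lambda(\theta)=\frac{|\lambda|^2-1}{|e^{i\theta}-\lambda|^2}\,\frac{d\theta}{2\pi}$$
be the harmonic measure seen from a pole $\lambda$ of $F$. Call $W\ge0$ *admissible* for $(\eta,r)$ if

$$\int\log\big(r^{-2}+W\eta(\theta)\big)\,d\omega_\lambda(\theta)\ \ge\ 0\qquad\text{for every pole }\lambda\text{ of }F. \tag{7}$$

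Let $\mathcal W(r)$ be the infimum of the admissible values, with $\inf\emptyset=\infty$.

**Theorem 5.2 (closed form).** Suppose that the state matrix of a minimal realization of $F$ is diagonalizable. There is a constant $L$, depending only on $F$, such that for all $\eta$ and $r$,
$$L^{-2}\,\mathcal W(r/L)\ \le\ \mathcal V(F,\eta,r)\ \le\ L^2\,\mathcal W(Lr).$$
The lower bound holds without diagonalizability.

In (7), the term $r^{-2}$ is the prior precision about $\Delta(\theta)$, and $W\eta(\theta)$ is the precision bought with data. The geometric mean of their sum, seen from each unstable pole, must reach a fixed level.

Next fix $F,\eta,\sigma_u,\sigma_v$ and $\delta\in(0,1)$. Let $N^*(r)$ be the least number of samples with which a learner using $\|u_t\|\le\sigma_u$ succeeds with probability at least $1-\delta$ for every $\Delta\in\mathcal D(\eta,r)$. Algorithm 1 attains the upper bounds below.

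**Corollary 5.3 (one damped band suffices).** Let $F$ be any unstable component and let $\eta\not\equiv0$. Put $\omega=\min_\lambda\omega_\lambda\{\eta>0\}$. Then, as $r\to\infty$,
$$N^*(r)=r^{\,2(1/\omega-1)+o(1)}.$$

For example, let $F=1/(z-2)$, and let $\eta$ vanish exactly on $|\theta|\le\pi/3$. This allows arbitrarily many, arbitrarily lightly damped modes in that band. Here $\omega=1/3$, so the sample complexity is $r^{4+o(1)}$.

**Corollary 5.4.** Let $F$ be diagonalizable as in Theorem 5.2.

**(a)** As $r\to\infty$, $\mathcal W(r)$ increases to $\max_\lambda\exp\int\log(1/\eta)\,d\omega_\lambda$. Hence $\mathcal V$ is bounded in $r$ if and only if $\log\eta$ is integrable. In that case energy $O(\log^2r)$ suffices.

**(b)** There is a learner that uses $O(\log^5r)$ samples and succeeds, with probability at least $1-\delta$, for each stable component of the form
$$\Delta=\sum_j\frac{R_j}{z-\mu_j},\qquad \mu_j\in(-1,1),\qquad \sum_j\frac{\|R_j\|}{1-|\mu_j|}\le\frac r2 .$$
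The number of modes and their distance to $\pm1$ are unrestricted.

**Relation to the small-gain assumption.** The value $\mathcal V$ is zero when $r\inf_{\mathcal Q(F)}\|Q\|_\infty<1$, which is condition (2). By (4), it is positive when this product exceeds $1$, and it is then infinite if $\eta\equiv0$. So, up to a constant factor, small gain is necessary for every learner that knows nothing about damping. By Corollary 5.3, $\eta\equiv0$ is the only profile with this property.

**Dependence on system theoretic parameters.** By Corollary 5.4(a), the spectral gap that matters at large gain is a geometric mean of the damping, which can be far larger than its minimum.

The uniformity of Theorem 5.1 also reveals the dependence on $k$. Let $d_u=d_y=1$, and let $\mathcal M$ be the product of the moduli of the $k$ poles of $F$. The stable function $1+FQ$ equals $1$ at infinity and vanishes at those poles. Hence $|FQ|^2$ has mean at least $\mathcal M^2-1$ on the circle, as in Braslavsky et al. [2007]. It follows that
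$$\mathcal V(F,\eta,r)\ \ge\ \frac{2\pi}{\max\eta}\Big(\frac{\sqrt{\mathcal M^2-1}}{\|F\|_\infty}-\frac1r\Big)_+^2 .$$
For fixed $r$ and $g$ and bounded $\|F\|_\infty$, the energy is thus at least exponential in $k$ for every scalar plant.

**Scope.** Theorem 5.1 locates the small-gain threshold only up to a constant factor. It characterizes energy; a matching count of samples is proved in the asymptotic setting of Corollary 5.3. The upper bounds assume no process noise and, as in Zhang, Nakahira and Qu [2025], let outputs grow exponentially during rollouts. We make no claim about running time or controller order.

## 6 Proof Outline

**Proof Structure.** Step 1 analyzes the algorithm, Step 2 proves the lower bound, and Step 3 evaluates $\mathcal V$. The full proofs are in Appendices A, B and C.

**Step 1.** Two estimates control the experiments.

**Lemma 6.1.** Let $F,F'\in\mathcal F(k,g)$ satisfy $\|f_t-f'_t\|\le B$ for $m\le t<m+2k$. Then, for $0\le T\le m$,
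$$\|F-F'\|_\infty+\sum_{t=1}^T\|f_t-f_t'\|\le C_{k,g}\,B\,(1+g/2)^{T-m}.$$

**Lemma 6.2.** Let $\Delta\in\mathcal D(\eta,r)$ and $\eta(\theta)>0$. Collect the contributions of $\Delta$ to (5), one column per input channel. The resulting matrix differs from $\Delta(\theta)$ by at most $8r\,\eta(\theta)^{-1}e^{-T\eta(\theta)^2/128}$.

These lemmas give the following proposition. Its case $\eta_0=0$ is Theorem 5.1(b).

**Proposition 6.3.** Let $F\in\mathcal F(k,g)$. Suppose that some $Q\in\mathcal Q(F)$ has $\mathcal J_{16r}(Q)<V$, and $\|Q\|\le1/(16r)$ on $\{\eta<\eta_0\}$. Then the conclusions of Theorem 5.1(b) hold. If also $\eta_0>0$ and $r,V\ge1$, the number of samples is at most
$$C'\,(V+\eta_0^{-3})\log^2(2rV/\eta_0),$$
where $C'$ depends only on $d_u,d_y,k,g,\delta,\sigma_u,\sigma_v$.

**Step 2.** We place independent uncertainty in every cell. Simply adding resonators would violate the gain bound when the cells have many different widths. A cascade of notch filters avoids this loss.

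**Lemma 6.4.** Suppose that $\min\eta>0$. There are strictly proper stable scalar filters $G_{J,1},G_{J,2}$ such that:

1. $\sum_J(|G_{J,1}|+|G_{J,2}|)\le C$ on $\Omega_\eta$;
2. $|G_{J,1}|\ge c$ on $J$;
3. if $0,\pi\notin J$, then $|\xi_1G_{J,1}+\xi_2G_{J,2}|\ge c\|\xi\|$ on $J$ for all $\xi\in\mathbb R^2$.

Each entry of the closed-loop map is a Cauchy kernel in the coefficients of these filters. Integrating that kernel against the posterior gives the next lemma.

**Lemma 6.5.** Suppose that $\min\eta>0$, and consider a learner as in Theorem 5.1(a) with $E<\infty$. There are numbers $I_J\ge0$ with $\sum_JI_J\le CE/\sigma_v^2$ that have the following property. Put $q=(r^{-2}+I_J)^{1/2}$ on $J$, assigning each shared endpoint to one cell. For all complex measures $\mu_{ab}$ on $[0,\pi]$,
$$\inf_{Q\in\mathcal Q(F)}\Big|\sum_{a,b}\int Q_{ab}\,d\mu_{ab}\Big|\ \le\ \frac Cp\int q\,d|\mu|,\qquad |\mu|:=\sum_{a,b}|\mu_{ab}|.$$

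A limiting argument allows $\eta$ to vanish. The Hahn–Banach theorem then produces a single $Q$ with small $\mathcal J_{cpr}(Q)$.

**Step 3.** Up to constants and logarithms, membership in $\mathcal Q(F)$ restricts $\|Q\|$ only through its geometric means.

**Lemma 6.6.**

(a) Every $Q\in\mathcal Q(F)$ satisfies $\int\log\|Q\|\,d\omega_\lambda\ge-C_F$ at each pole $\lambda$ of $F$.

(b) If $W$ is admissible for $(\eta,r)$, then some $Q\in\mathcal Q(F)$ satisfies $\|Q\|\le L'(1/r+\sqrt{W\eta})$ on the circle. Here $L'=C_F$ in the diagonalizable case, and $L'=C_F\log^{k-1}(2+r+r^{-1}+W)$ in general.

## A Proof of Step 1: The Upper Bound

**Proof of Lemma 6.1.** Take a minimal realization of $F$ and extend $f_t=\mathsf C\mathsf A^{t-1}\mathsf B$ to all $t\in\mathbb Z$. On the unit circle, $F(z)=-\sum_{t\le0}f_tz^{-t}$. Do the same for $F'$.

The sequence $f_t-f'_t$ satisfies the scalar recurrence of order $2k$ given by the product of the two characteristic polynomials. Read backward in time, this recurrence has a companion matrix with spectral radius at most $1/(1+g)$. Such companion matrices form a compact set. The resolvent formula therefore bounds their $j$-th powers uniformly by $C_{k,g}(1+g/2)^{-j}$.

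Hence $\|f_t-f_t'\|\le C_{k,g}B(1+g/2)^{t-m}$ for all $t\le m$. Summing over $t\le T$ proves the lemma. ∎

**Proof of Lemma 6.2.** Put $z_0=e^{i\theta}$ and $\rho=\eta(\theta)/4$. By the Lipschitz property, the closed disk of radius $\rho$ about $z_0$ lies in $\Omega_\eta$. Remove this disk from the unit disk, and let $\Gamma$ be the boundary of what remains. The curve $\Gamma$ encloses all poles of $\Delta$ and has length at most $4\pi$. On $\Gamma$ we have $\|\Delta\|\le r$.

Let $h_j$ be the Markov parameters of $\Delta$. The contribution of $\Delta$ to (5) is $\sum_tw_tS_t$, where $S_t=\sum_{j=1}^th_jz_0^{-j}$. Cauchy's formula gives
$$\Delta(z_0)-\sum_tw_tS_t=\frac1{2\pi i}\oint_\Gamma\frac{\Delta(z)}{z_0-z}\sum_tw_t(z/z_0)^t\,dz .$$

On $\Gamma$ we have $|z|\le1$ and $|z-z_0|\ge\rho$, so $|z+z_0|^2\le4-\rho^2$. By (5), the sum in the integrand has modulus at most $(1-\rho^2/4)^{T/2}$. The error is therefore at most $(2r/\rho)e^{-T\rho^2/8}$. ∎

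**Proof of Proposition 6.3.** With probability at least $1-\delta/2$, the true $F$ fits the data in both runs of Step 1. Lemma 6.1 with $B=2B_0$ then gives the required accuracies. We work on this event.

*Line 2 is feasible.* By (4), $\varepsilon\|Q\|_\infty\le1/8$. By Fact 2.3, the controller that realizes $Q$ for $F$ also stabilizes $\hat F$. For $\hat F$ it realizes $Q(I-(\hat F-F)Q)^{-1}$, whose norm is pointwise at most $2\|Q\|$. This function meets both constraints.

For any choice of $\hat Q$ in line 2, (4) gives
$$\varepsilon\|\hat Q\|_\infty\le\tfrac14,\qquad \sum_{J\text{ active}}q_J^2\le160V. \tag{8}$$
The second bound uses $q_J\le2(q_J-\frac1{8r})$ on active cells. In particular, there are at most $Cr^2V$ active cells, and $\ell_J\le C\log(2+r^2V)$.

*The node estimates are accurate.* The weights $w_t$ are nonnegative, sum to $1$, and are at most $1/T$. Each noise entry in (5) is therefore a circular complex Gaussian with variance at most $2\sigma_v^2/(TA^2)$. By (6) and a union bound, all noise matrices have norm below $1/(36q_J)$ with probability at least $1-\delta/2$.

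The bias and the error from subtracting $F$ obey the same bound. Thus line 4 achieves its accuracy, and the true $\Delta$ is feasible in line 5.

*From nodes to cells.* Let $J$ be active, with center $\theta_J$. The function $D(\vartheta)=(\Delta-\hat\Delta)(e^{i\vartheta})$ is analytic and bounded by $2r$ on the complex disk $|\vartheta-\theta_J|\le|J|$. On $J$, its Taylor polynomial of degree $\ell_J$ has error at most $2r2^{-\ell_J}\le1/(10q_J)$.

A real polynomial of degree at most $\ell$ is bounded on an interval by $\sqrt2$ times its largest modulus at the $2\ell$ Chebyshev nodes [Ehlich and Zeller, 1964]. Applying real linear functionals extends this to matrix polynomials. Since $\|D\|\le1/(6q_J)$ at the nodes,
$$\max_J\|D\|\le\Big(\sqrt2\big(\tfrac16+\tfrac1{10}\big)+\tfrac1{10}\Big)\frac1{q_J}<\frac1{2q_J}.$$

*Stability.* On inactive cells and on $\{\eta=0\}$, we have $\|\Delta-\hat\Delta\|\,\|\hat Q\|\le2r/(4r)=1/2$. By (8) and conjugate symmetry,
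$$\|P-\hat F-\hat\Delta\|\,\|\hat Q\|\le3/4$$
on the whole circle. Fact 2.3 shows that $K$ stabilizes $P$.

*Energy and samples.* The impulses use energy at most $2d_u\sigma_v^2V$. Summing (6) over nodes and channels, and using (8), gives the energy bound. This bound does not depend on the good event.

Now let $\eta_0>0$ and $r,V\ge1$. Every active cell meets $\{\eta\ge\eta_0\}$. By (3), there are at most $10\pi/\eta_0$ active cells, and $\eta\ge2\eta_0/5$ on each. A test has length at most a constant times
$$(\text{its energy})/\sigma_u^2+\eta_0^{-2}\log(2rV/\eta_0).$$
By Lemma 6.1, both lifts are at most $2\max T+C'\log(2rV)$. Adding these lengths gives the sample bound. ∎

## B Proof of Step 2: The Lower Bound

**Proof of Lemma 6.4.** There are finitely many cells. Order them by nondecreasing length, and write $\prec$ for this order. For a cell with center $\theta_J$, set
$$\eta_J=\eta(\theta_J),\qquad \kappa_J=\min(\theta_J,\pi-\theta_J),\qquad \zeta_J=e^{-2\eta_J+i\theta_J}.$$
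Define a notch and a resonator by
$$n_J(z)=e^{-\eta_J/2}\,\frac{z-e^{-\eta_J+i\theta_J}}{z-\zeta_J},\qquad H_J(z)=\frac{|J|\,\kappa_J}{(z-\zeta_J)(z-\bar\zeta_J)}.$$
Let $\tilde n_J$ be $n_J$ with $\theta_J$ replaced by $-\theta_J$. Put
$$G_{J,1}=H_J^2\prod_{J'\prec J}n_{J'}\tilde n_{J'},\qquad G_{J,2}=zH_J\,G_{J,1}.$$
These filters have real coefficients and are strictly proper and stable.

By conjugate symmetry and the maximum principle, it suffices to consider $z=e^{-s+i\theta}$ with $\theta\in[0,\pi]$ and $0\le s<\eta(\theta)$. Write
$$D_J=|J|+|\theta-\theta_J|,\qquad x_J=\frac{|J|^2}{D_J^2}\le1,\qquad y_J=\frac{|J|\,\eta(\theta)}{D_J^2}.$$
For $\phi\in J$, (3) gives $\eta(\theta)+|\theta-\phi|\le11D_J$. Hence
$$\sum_Jy_J\le C\int_{\mathbb R}\frac{\eta(\theta)\,d\phi}{(\eta(\theta)+|\theta-\phi|)^2}\le C. \tag{9}$$

Next we show that $cD_J\le|z-\zeta_J|\le CD_J$. The upper bound follows from $s\le\eta_J+|\theta-\theta_J|$. For the lower bound, angular separation gives $|z-\zeta_J|\ge c|\theta-\theta_J|$. If $|\theta-\theta_J|\le\eta_J/2$, then also $s\le3\eta_J/2$, so $|z|-|\zeta_J|\ge c\eta_J$.

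The same estimates hold for $\bar\zeta_J$, with the circular distance from $\theta$ to $-\theta_J$ in place of $|\theta-\theta_J|$. That distance is at least $\max(|\theta-\theta_J|,\kappa_J)$, and it is at most $3\kappa_J$ for $\theta\in J$. Thus $|H_J|^2\le Cx_J$, and $|H_J|\ge c$ on $J$.

A direct computation gives
$$1-|n_J(z)|^2=\frac{2\sinh(\frac32\eta_J-s)\sinh(\frac12\eta_J)}{\cosh(2\eta_J-s)-\cos(\theta-\theta_J)}. \tag{10}$$
The denominator equals $|z-\zeta_J|^2/(2|z||\zeta_J|)$, so it is comparable to $D_J^2$. The numerator is at least $c|J|^2-C|J|s$. Applying this to both notches yields
$$|n_J\tilde n_J|\le e^{-cx_J+Cy_J}.$$
With (9), we obtain
$$\sum_J\big(|G_{J,1}|+|G_{J,2}|\big)\le C\sum_Jx_J\exp\Big(-c\sum_{J'\prec J}x_{J'}\Big)\le C .$$
The last step compares the sum with $\int_0^\infty e^{-cx}dx$, using $x_J\le1$. This proves part 1.

On the unit circle, (10) gives $0\le1-|n_J|^2\le Cx_J$. Moreover,
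$$|n_J|^2\ge\frac{\cosh\eta_J-1}{\cosh2\eta_J-1}\ge c.$$
The same bounds hold for $\tilde n_J$, so $|n_J\tilde n_J|\ge e^{-Cx_J}$. If $\theta\in J$ and $J'\prec J$, then $|J'|\le\eta(\theta)$, so $x_{J'}\le y_{J'}$. Part 2 now follows from (9).

Finally, on the circle,
$$|\operatorname{Im}(zH_J)|=\frac{|H_J|^2(1-|\zeta_J|^2)\sin\theta}{|J|\kappa_J}.$$
A dyadic cell containing neither $0$ nor $\pi$ lies at distance at least $|J|$ from both. On such a cell, $\sin\theta\ge c\kappa_J$. Therefore $|\operatorname{Im}(zH_J)|\ge c$ and $|zH_J|\le C$ there, which proves part 3. ∎

**Proof of Lemma 6.5.** Rescale inputs and outputs so that $\sigma_v=1$.

*The prior.* For each input $a$ and output $b$, set
$$\Delta_{ba}=\sum_J\big(\xi^{Jab}_1G_{J,1}+\xi^{Jab}_2G_{J,2}\big).$$
The coefficients are independent, with density $\varrho^{-1}\cos^2(\pi x/(2\varrho))$ on $[-\varrho,\varrho]$, where $\varrho=cr$. For small $c$, Lemma 6.4 gives $\Delta\in\mathcal D(\eta,r)$.

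Truncate the learner at a deterministic time, chosen so that its success probability under this prior is at least $p/2$. If it stops earlier, pad the data with zero-input rollouts. Let $S$ be the success event. On $S$, the map $Q=K(I-PK)^{-1}$ belongs to $\mathcal Q(F)$ by Fact 2.2.

Define
$$I_J=\sum_{a}\sum_{j=1}^2\mathbb E\sum_t(G_{J,j}u_a)_t^2,$$
where each filter restarts at every rollout. Parseval's identity and part 1 of Lemma 6.4 give $\sum_JI_J\le CE$.

*Smoothness of the posterior.* Fix $J,a,b$ and write $\xi=\xi^{Jab}\in\mathbb R^2$. Let $\psi$ be the conditional density of $\xi$, given the observations, the learner's randomness and all other coefficients. It is proportional to the prior times a Gaussian likelihood. In particular, it is $C^1$ with compact support.

At the true parameter, the derivative of the log-likelihood in $\xi_j$ is $\sum_tv_{t,b}(G_{J,j}u_a)_t$. This is a martingale sum, even for adaptive inputs. Its second moment is $\mathbb E\sum_t(G_{J,j}u_a)_t^2$. Each one-dimensional prior density has total variation $2/\varrho$. Therefore
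$$\mathbb E\int\|\nabla\psi\|=\mathbb E\|\nabla\log\psi(\xi)\|\le\frac4\varrho+\sqrt{I_J}\le C(r^{-2}+I_J)^{1/2}. \tag{11}$$

Let $\psi_1$ be the conditional density of $\xi_1$ when $\xi_2$ is given as well. The same argument shows that
$$\mathbb E\sup\psi_1\le\mathbb E\int|\psi_1'|\le C(r^{-2}+I_J)^{1/2}. \tag{12}$$

*The closed loop is a Cauchy kernel.* The conditioning fixes $K$. Suppose that $K$ succeeds at some value $\xi^0$, with plant $P^0$ and map $Q^0$. At any other successful value,
$$Q-Q^0=Q^0(P-P^0)Q.$$
Only the $(b,a)$ entry of $P-P^0$ is nonzero. Taking the $(a,b)$ entry shows that, for each $\theta$, either $Q_{ab}(\theta)=0$ at all successful $\xi$, or
$$Q_{ab}(\theta)=\frac1{X(\theta)-\xi_1G_{J,1}(\theta)-\xi_2G_{J,2}(\theta)} \tag{13}$$
at all successful $\xi$. Here $X(\theta)$ does not depend on $\xi$.

*Interior cells.* Let $0,\pi\notin J$ and $\theta\in J$. By part 3 of Lemma 6.4 and (13), $|Q_{ab}(\theta)|\le C/\|\xi-x_0\|$ for some $x_0\in\mathbb R^2$ that does not depend on $\xi$. In the plane, the vector field $x/\|x\|$ has divergence $1/\|x\|$. Integration by parts gives
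$$\int\frac{\psi(x)}{\|x-x_0\|}\,dx\le\int\|\nabla\psi\|.$$
By (11),
$$\mathbb E\big[\mathbf 1_S|Q_{ab}(\theta)|\big]\le C(r^{-2}+I_J)^{1/2}. \tag{14}$$

*The two end cells.* A real transfer function is real at $z=\pm1$, so here we use only $\xi_1$. For complex numbers $c_j,z_j$ and any $\beta>0$,
$$\Big|\Big\{x\in\mathbb R:\Big|\sum_j\frac{c_j}{x-z_j}\Big|>\beta\Big\}\Big|\le\frac C\beta\sum_j|c_j|. \tag{15}$$

To see this, first take $z_j$ nonreal. Then $1/(x-z_j)=\pi(\mathcal Hf_j\pm if_j)(x)$, where $f_j$ is a Poisson kernel of mass one and $\mathcal H$ is the Hilbert transform. Kolmogorov's inequality $|\{|\mathcal Hf|>\beta\}|\le C\|f\|_1/\beta$ [Garnett, 2007, Chapter III] gives (15). Real $z_j$ follow by Fatou's lemma.

By (13) and part 2 of Lemma 6.4, a Riemann sum for $\int_JQ_{ab}\,d\mu_{ab}$ has the form in (15) as a function of $\xi_1$, with $\sum|c_j|\le C|\mu|(J)$. At every successful $\xi_1$ these sums converge, since $Q$ is continuous on the circle. Fatou's lemma and (12) give
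$$\mathbb P\Big(S,\ \Big|\int_JQ_{ab}\,d\mu_{ab}\Big|>\beta\Big)\le\frac C\beta\int_Jq\,d|\mu|. \tag{16}$$

*Conclusion.* Split $\sum_{a,b}\int Q_{ab}\,d\mu_{ab}$ into the $2d_ud_y$ end-cell terms and one term containing all interior cells. Apply (16) to the former. Apply (14) and Markov's inequality to the latter. If $\beta>0$ is the infimum in the lemma, then on $S$ the whole sum has modulus at least $\beta$. Hence
$$\frac p2\le\mathbb P(S)\le\frac C\beta\int q\,d|\mu|. \qquad ∎$$

**Proof of Theorem 5.1(a).** We may assume $E<\infty$ and $\sigma_v=1$.

*A limiting weight.* Apply Lemma 6.5 to $\eta_n=\max(\eta,1/n)$. This is allowed because $\mathcal D(\eta_n,r)\subset\mathcal D(\eta,r)$. It gives weights $q_n$ and measures $\nu_n=\sum_JI_J\delta_{\theta_J}$ of mass at most $CE$. Pass to a subsequence along which $\nu_n$ converges weakly to a measure $\nu$ on $[0,\pi]$.

The center of the cell containing $\theta$ lies within $\eta_n(\theta)/8$ of $\theta$. The portmanteau theorem therefore gives
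$$\limsup_nq_n(\theta)^2\le r^{-2}+\nu\{\phi:|\phi-\theta|\le\eta(\theta)/8\}.$$

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/7]$ and equal to $0$ beyond $1/4$. Define a positive continuous function $M$ by
$$M(\theta)^2=r^{-2}+\int_{\{\eta>0\}}\chi\Big(\frac{|\theta-\phi|}{\eta(\phi)}\Big)\,d\nu(\phi).$$
If $|\phi-\theta|\le\eta(\theta)/8$, then $|\phi-\theta|\le\eta(\phi)/7$. Hence $\limsup_n q_n\le M$, except possibly at the countably many atoms of $\nu$ in $\{\eta=0\}$.

*Duality.* Let
$$\beta=\inf_{Q\in\mathcal Q(F)}\ \max_{a,b}\ \max_{\theta\in[0,\pi]}\frac{|Q_{ab}(\theta)|}{M(\theta)}.$$
We claim that $\beta\le C/p$, and may suppose $\beta>0$. The Hahn–Banach and Riesz representation theorems give measures $\mu_{ab}$ such that
$$\int M\,d|\mu|\le1,\qquad \operatorname{Re}\sum_{a,b}\int Q_{ab}\,d\mu_{ab}\ge\beta\quad\text{for all }Q\in\mathcal Q(F).$$

Adding a real multiple of $\Theta^2z^{-j}$ to one entry of $Q$ preserves $\mathcal Q(F)$. Therefore $\operatorname{Re}\int\Theta^2z^{-j}d\mu_{ab}=0$ for all $j\ge0$.

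Let $\tilde\mu_{ab}$ be the measure on the circle obtained by averaging $\mu_{ab}$ with its conjugate reflection. Then $\Theta^2\tilde\mu_{ab}$ annihilates $z^{-j}$ for all $j\ge0$. By the F. and M. Riesz theorem [Garnett, 2007, Chapter II], such a measure is absolutely continuous. So $\mu_{ab}$ has no atoms, apart from purely imaginary ones at $0$ and $\pi$. We delete these, which does not affect the real part above.

The functions $q_n$ are uniformly bounded, and $|\mu|$ now vanishes on countable sets. Lemma 6.5 and the reverse Fatou lemma give
$$\beta\le\frac Cp\limsup_n\int q_n\,d|\mu|\le\frac Cp .$$
Thus some $Q\in\mathcal Q(F)$ satisfies $\|Q\|\le(C_1/p)M$ on $[0,\pi]$, where $C_1$ depends only on $d_u,d_y$.

*The cost of this design.* Put $r'=pr/C_1$. By symmetry, we may restrict all frequencies to $[0,\pi]$. Suppose that $|\theta'-\theta|\le\eta(\theta)/2$ and $|\theta'-\phi|\le\eta(\phi)/4$. The Lipschitz property gives
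$$|\theta-\phi|\le\tfrac32\eta(\phi),\qquad \eta(\theta)\ge\tfrac12\eta(\phi). \tag{17}$$
Consequently,
$$\big(Q^\sharp(\theta)-1/r'\big)_+^2\le(C_1/p)^2\,\nu\{\phi:\eta(\phi)>0\text{ and (17) holds}\}.$$

Divide by $\eta(\theta)$ and integrate over $[0,\pi]$. By (17), each $\phi$ contributes at most $6$. Hence
$$\mathcal V(F,\eta,r')\le\mathcal J_{r'}(Q)\le12(C_1/p)^2\,\nu([0,\pi])\le CE/p^2. \qquad ∎$$

## C Proof of Step 3: Evaluating the Program

**Proof of Lemma 6.6.** (a) The function $\Theta FQF=\Theta(F+FQF)-\Theta F$ is stable. Its value at $\lambda$ is $-(\Theta F)(\lambda)$, which is nonzero and independent of $Q$. On the circle its norm is at most $\|F\|_\infty^2\|Q\|$. The claim follows because the logarithm of its norm is subharmonic in $|z|>1$.

(b) Let $O$ be the outer function on $|z|>1$ with $O(\infty)>0$ and $|O|^2=r^{-2}+W\eta$ on the circle. The logarithm of this modulus is even and Lipschitz. Hence $O$ has real coefficients and is continuous up to the circle. Condition (7) says that $|O(\lambda)|\ge1$ at each pole.

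Let $\Psi$ be the Hermite polynomial in $1/z$ that matches $1/O$ at each pole of $F$, to the order of that pole. It has real coefficients. In the diagonalizable case only values are matched, so $\|\Psi\|_\infty\le C_F$. In general, the Herglotz formula bounds the first $k-1$ derivatives of $\log O$ at each pole by $C_F\log(2+r+r^{-1}+W)$. In both cases $\|\Psi\|_\infty\le L'$.

Approximate $O$ uniformly by real polynomials $O_n$ in $1/z$, and let $\Psi_n\to\Psi$ be the corresponding interpolants. For large $n$, the stable scalar function $s=\Psi_nO_n$ satisfies $|s|\le2L'|O|$ on the circle, and $(1-s)F$ is stable.

Fix $Q_0\in\mathcal Q(F)$ and put $Q=sQ_0$. Then $Q$, $FQ$ and $QF$ are stable, and so is
$$F+FQF=(1-s)F+s(F+FQ_0F).$$
Thus $Q\in\mathcal Q(F)$. The stated bound follows after enlarging $C_F$. ∎

We will use the following consequence of the Lipschitz property:
$$\|Q\|\le\frac1r+\sqrt{W\eta}\ \text{ on the circle}\quad\Longrightarrow\quad\mathcal J_r(Q)\le3\pi W. \tag{18}$$

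**Proof of Theorem 5.2.** For the upper bound, apply Lemma 6.6(b) at gain $C_Fr$, and then (18). This gives $\mathcal V(F,\eta,r)\le3\pi C_F^2\,\mathcal W(C_Fr)$.

For the lower bound, suppose that $Q\in\mathcal Q(F)$ and $\mathcal J_r(Q)<W$. Since $\|Q\|^2\le2r^{-2}+2(\|Q\|-1/r)_+^2$,
$$\int_{-\pi}^\pi\frac{\|Q\|^2}{r^{-2}+W\eta}\,d\theta\le4\pi+2.$$
Each $\omega_\lambda$ has bounded density. Jensen's inequality and Lemma 6.6(a) therefore give
$$\int\log(r^{-2}+W\eta)\,d\omega_\lambda\ge-2\log L,$$
with $L$ depending only on $F$. Thus $L^2W$ is admissible for $(\eta,r/L)$. Since $\mathcal W$ is nondecreasing, one large $L$ serves for both bounds. ∎

**Proof of Corollary 5.3.** Put $\alpha=2(1/\omega-1)$. For $x>-2$, dominated convergence gives
$$\frac1{\log r}\int\log(r^{-2}+r^x\eta)\,d\omega_\lambda\ \longrightarrow\ x\,\omega_\lambda\{\eta>0\}-2\,\omega_\lambda\{\eta=0\}.$$
Hence $\mathcal W(r)=r^{\alpha+o(1)}$. Theorem 5.1(a) and the lower bound of Theorem 5.2 yield $N^*(r)\ge r^{\alpha-o(1)}$.

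For the upper bound, fix $\alpha_2>\alpha_1>\alpha$. As $\eta_0\downarrow0$, the exponent associated with the profile $\eta'=(\eta-\eta_0)_+$ tends to $\alpha$. So, for small fixed $\eta_0,\epsilon>0$ and all large $r$, the value $r^{\alpha_1}$ is admissible for $(\eta',r^{1+\epsilon})$.

For large $r$, Lemma 6.6(b) then gives $Q\in\mathcal Q(F)$ with
$$\|Q\|\le\frac1{16r}+\sqrt{r^{\alpha_2}\eta'}.$$
By (18), Proposition 6.3 applies with $V=10r^{\alpha_2}$. It gives $N^*(r)=O(r^{\alpha_2}\log^2r)$. Now let $\alpha_2\downarrow\alpha$. ∎

**Proof of Corollary 5.4.** (a) For $W>0$, the integral in (7) decreases to $\log W+\int\log\eta\,d\omega_\lambda$ as $r\to\infty$. This gives the limit of $\mathcal W$. The density of $\omega_\lambda$ is bounded above and below, so the limit is finite exactly when $\log\eta$ is integrable. Theorems 5.2 and 5.1(b) give the remaining claims.

(b) Take $\eta(\theta)=\frac12|\sin\theta|$. Let $z=e^{-s+i\theta}\in\Omega_\eta$ and $\mu\in(-1,1)$. If $s\le0$, then $|z-\mu|\ge1-|\mu|$. If $s>0$, then
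$$|z-\mu|\ge1-|\mu|-s\qquad\text{and}\qquad|z-\mu|\ge e^{-1/2}|\sin\theta|\ge s.$$
In both cases $|z-\mu|\ge(1-|\mu|)/2$. The stated components therefore belong to $\mathcal D(\eta,r)$.

For large $r$, put $\eta_0=1/\log r$ and $\eta'=(\eta-\eta_0)_+$. The zero set of $\eta'$ has harmonic measure $O(1/\log r)$. The integral of $\log\eta'$ over its complement is bounded uniformly in $r$. Hence some constant $W$, independent of $r$, is admissible for $(\eta',16C_Fr)$.

By Lemma 6.6(b) and (18), Proposition 6.3 applies with a constant $V$. The number of samples is $O(\eta_0^{-3}\log^2r)=O(\log^5r)$. ∎
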